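\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Tor}{\operatorname{Tor}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Drot}{D_{\mathrm{rot}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The largest torque of a reluctance motor and the rotors that approach it}
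\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines how much torque can be obtained by arranging iron and air freely inside the rotor of an electric machine. The field solves the time periodic magneto-quasi-static equation in a rotating geometry, and the stator is assumed to be linear, rotationally symmetric and sinusoidally wound. At synchronous speed, we calculate the supremum of the torque over all shapes in closed form, for any number of poles when the iron is linear, and for two poles when it saturates along a concave magnetization curve. No shape achieves this value. More precisely, the torque lost by a shape is comparable, from above and from below, to a geometric energy of Kohn--M\"uller type. We infer that the smallest loss is of order $\Pi^{-2}$ among rotors with perimeter at most $\Pi$. Flux barriers that branch achieve this order, whereas the classical barriers drawn along field lines lose an amount of order $\Pi^{-1}$. We also find the exact orders of the losses caused by an iron sleeve and by a shaft. Finally, we prove sharp bounds on the torque of a saturating rotor which do not depend on the current, and a sharp bound on what eddy currents can add.
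\end{abstract}

\maketitle
\hrule
\tableofcontents
\hrule
\bigskip

\section{Introduction}

\noindent A piece of iron placed in a magnetic field tends to turn its most permeable direction towards the field. Reluctance motors are built on this effect. Their rotor contains only iron and air, and it is dragged by the rotating field of the stator coils; see e.g. \cite{FKU}. A rotor made entirely of either material yields no torque, so the performance of these machines is a matter of geometry.

The search for a good geometry goes back at least to Kostko \cite{Kostko}, who proposed to cut the rotor with air barriers following the field lines. This principle underlies axially laminated rotors and ``fluid-shaped'' barriers, whose parameters have been optimized at length \cite{SMW,MG}. More recently, shape and topology optimization have removed the need to select a family of designs beforehand; see \cite{GKMCM,GGH} about reluctance machines and \cite{GKD,KWUSG} for further developments. In \cite{CDG}, Cesarano, Dapogny and Gangl optimize the iron phase $\Omega$ of a rotor under the full non linear, time periodic eddy current model. Their gradient algorithm gains about $12\%$ of torque, then stops at a design which is not critical, while the air pockets move towards the air gap.

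Such computations bound the best torque from below. They leave open the question addressed here: \emph{what is the largest torque over all arrangements of iron and air, and does any shape deliver it?}

General theory gives only partial guidance. Two-phase design problems often lack solutions and are relaxed by composite materials \cite{MT,Allaire}; see \cite{Pedregal,CCV} about non linear state equations. Relaxation does not provide the optimal value, however, and the convexity available for energy criteria is in general lost for other criteria such as the torque. On the engineering side, it is classical to evaluate a finely laminated rotor through arithmetic and harmonic means of the permeabilities, but this compares laminated rotors only with one another. We are not aware of a previous determination of the global optimum over all rotor shapes.

We answer the question for the model of \cite{CDG} when the rotor is a disk without magnets and the stator is the idealized one of machine theory: linear, without slots, and sinusoidally wound with $p$ pairs of poles. Let $\nu_a$ be the reluctivity of air and $\calV$ the volume of the rotor. The stator enters the answer through two quantities only, the amplitude $|G|$ of the flux density at the surface of an empty rotor and a number $\kappa\in(0,1)$.
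\begin{itemize}
\item For linear iron with reluctivity $\nu_f$, and for every $p$,
$$\sup_\Omega\Tor=\frac{\nu_a\calV|G|^2}{2}\,\frac{(\sqrt{\nu_a}-\sqrt{\nu_f})^2}{\kappa\nu_a+(1-\kappa)\nu_f},$$
see Theorem \ref{th.lin}. For $p=1$, Theorem \ref{th.nl} gives the supremum for saturating iron, including the material used in \cite{CDG}.
\item In both cases, we characterize the maximizing sequences and show that no optimal shape exists. The smallest loss of torque is of order $\Pi^{-2}$ if the perimeter is at most $\Pi$, but of order $\Pi^{-1}$ if the barriers must also follow the field lines. An iron sleeve of thickness $\delta$ costs an amount of order $\delta$, and a non magnetic shaft of radius $\delta$ an amount of order $\delta^{3p}$; see Corollary \ref{cor.cost}.
\item If the polarization of the iron is bounded by $B_s$, no current produces a torque larger than $\frac p2\nu_aB_s^2$ per unit volume of iron. A two-pole machine never exceeds $\frac18\nu_aB_s^2\calV$. Both constants are sharp; see Theorem \ref{th.ceil}.
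\end{itemize}

Several tools are borrowed. We combine a pointwise quadratic inequality with an energy balance, as in the translation method. That method was applied to non linear composites by Milton and Serkov \cite{MS} and to bounded bodies in \cite{KKM}, and related arguments yield bounds in photonics \cite{MM}. The branching construction and the exponent that goes with it are due to Kohn and M\"uller \cite{KM}; see \cite{KW} for related scaling laws in compliance minimization. The constant $\frac12\nu_aB_s^2$ is known for elongated ellipsoids in a uniform field \cite{Abbott}. The main new observation is that a rotationally symmetric stator turns the translation argument into an exact formula for the loss of torque of an arbitrary shape, namely \eqref{eq.loss} below.

Section \ref{sec.model} presents the model and reduces it to the rotor. Section \ref{sec.geo} treats, as a preliminary, a functional of the shape in which no material law appears. Section \ref{sec.max} calculates the largest torque and relates the loss to this functional. Section \ref{sec.bounds} deals with large currents and eddy currents. The formulas are evaluated in Section \ref{sec.num}, and Section \ref{sec.concl} lists open questions. Appendix \ref{app.KM} recalls the branching construction.

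\section{Modeling of a reluctance motor with a smooth stator}\label{sec.model}

\noindent We describe the machine in Section \ref{sec.mqs}. In Section \ref{sec.red}, we eliminate the stator and derive the identities used in the rest of the article.

\subsection{The magneto-quasi-static problem and the torque}\label{sec.mqs}

We identify $\R^2$ with $\CC$, write $x=re^{i\phi}$, and set $a\cdot b=\Re(\bar ab)$ and $a\times b=\Im(\bar ab)=(ia)\cdot b$. The cross-section of the machine is $D=\{r<R\}$. It consists of the rotor $\Drot=\{r<1\}$, the air gap $\{1<r<r_g\}$ and the stator $\{r_g<r<R\}$. The rotor turns at constant speed, with period $T$. Our assumptions are the following.
\begin{itemize}
\item The iron occupies a measurable set $\Omega\subset\Drot$, with characteristic function $\chi$. The rest of the rotor and the gap have reluctivity $\nu_a$.
\item As in \cite{CDG}, the reluctivity $\hat\nu$ of the iron is such that $s\mapsto s\hat\nu(s)$ is strongly monotone and Lipschitz continuous on $\R_+$. Moreover, $\hat\nu<\nu_a$. We set $\nu_f=\inf\hat\nu>0$.
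\item The reluctivity of the stator is a function of $r$ alone, bounded between two positive constants.
\item The conductivity $\sigma\geq0$ is any bounded function which is supported in the rotor and turns with it. It may depend on $\Omega$.
\item In the frame of the rotor, the impressed current is $f=f_0(r)\,I(t)\cdot e^{ip\phi}$. Here $p\geq1$ is an integer, $f_0\geq0$ is a non zero bounded function supported in the stator, and $I\in L^2(0,T;\CC)$.
\end{itemize}
Since the stator is invariant under rotations, the problem of \cite{CDG} for the potential $u$ can be written in the frame of the rotor on the whole of $D$:
\begin{equation}\label{eq.mqs}
\sigma\frac{\partial u}{\partial t}-\dv\big(\nu_\Omega(x,|\nabla u|)\nabla u\big)=f,\qquad u\in L^2(\R/T\mathbb{Z};H^1_0(D)).
\end{equation}
Here $\nu_\Omega$ gathers the above reluctivities, and the equation holds in the sense of time periodic distributions. An expansion in Fourier series in time shows that
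\begin{equation}\label{eq.cancel}
\int_0^T\Big\langle\sigma\frac{\partial u}{\partial t},u\Big\rangle_{H^{-1},H^1_0}\dd t=0
\end{equation}
for a solution, and for the difference of two solutions. The mapping
$$b\longmapsto\calA(x,b):=\nu_a^{-1}\nu_\Omega(x,|b|)\,b$$
is strongly monotone and Lipschitz continuous, uniformly in $x$ and $\Omega$; see Appendix B of \cite{CDG}. Hence \eqref{eq.mqs} has at most one solution.

Except in Section \ref{sec.eddy}, we consider the \emph{synchronous regime}, where $I$ is constant. The solution to \eqref{eq.mqs} is then that of the stationary monotone problem, whatever $\sigma$.

In polar coordinates, the average torque used in \cite[\S2.2]{CDG} is a mean over radii $r\in(1,r_g)$ of
\begin{equation}\label{eq.tor}
\Tor=-\frac{L\nu_a}{T}\int_0^T\int_{|x|=r}\frac{\partial u}{\partial r}\frac{\partial u}{\partial\phi}\dd s\dd t,
\end{equation}
where $L$ is the axial length. As recalled in the proof of Lemma \ref{lem.mom}, this quantity does not depend on $r$. With $\calV=L|\Drot|$, the design problem reads
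$$\sup_{\Omega\subset\Drot}J(\Omega),\quad\text{where }J(\Omega):=\frac{\Tor}{\nu_a\calV}.$$

\subsection{Notations and reduction to the rotor}\label{sec.red}

We use the following notations throughout.
\begin{itemize}
\item $\|\cdot\|$ is the norm of $L^2(\Drot)$, and $\av{v}=\frac p\pi\int_{\Drot}v\dd x$.
\item The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive constants. These may depend on $p$, the stator, the materials and the current, but never on $\Omega$.
\item We set $k(x)=\bar x^{p-1}$ and $\psi_c(x)=\frac1p\Re(\bar cx^p)$ for $c\in\CC$. Thus $\nabla\psi_c=ck$ and $\av{|k|^2}=1$.
\item When $\Omega=\emptyset$ and $\sigma=0$, the potential equals $\psi_G$ in the rotor, where $G\in\CC$ is a positive multiple of $I$. We use $G$ to describe the current.
\item Inside the rotor, we set $b=\nabla u$, $h=\calA(x,b)$ and $m=b-h$. Up to a rotation by $90^\circ$, these are the flux density, the magnetic field divided by $\nu_a$, and the polarization. Their moments are
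$$B=\av{\bar kb},\qquad H=\av{\bar kh},\qquad M=\av{\bar km}=B-H.$$
\item We write the inverse of $s\mapsto s\hat\nu(s)/\nu_a$ as $\rho\mapsto\rho+g(\rho)$. The magnetization curve $g$ is Lipschitz continuous, vanishes at $0$ and is positive elsewhere. The constitutive law reads
\begin{equation}\label{eq.law}
m=\chi\,g(|h|)\frac h{|h|}.
\end{equation}
\end{itemize}

For $v\in H^1(\Drot)$, let $\Lambda[v]$ be the minimum of $\frac p{\pi\nu_a}\int_{D\setminus\Drot}\nu_\Omega|\nabla\tilde v|^2\dd x$ over the extensions $\tilde v\in H^1_0(D)$ of $v$, and let $\Lambda(\cdot,\cdot)$ be the associated bilinear form. It does not depend on $\Omega$, and $\Lambda[v]\asymp\|v\|^2_{H^{1/2}(\partial\Drot)}$. By separation of variables, $\Lambda$ is diagonal in the Fourier basis of the circle. Consequently, there is $\lambda>0$ such that
\begin{equation}\label{eq.lambda}
\forall c\in\CC,\ v\in H^1(\Drot),\qquad\Lambda(\psi_c,v)=\lambda\av{ck\cdot\nabla v}.
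\end{equation}
We define
$$\kappa=\frac\lambda{1+\lambda}\in(0,1),\qquad\nu_\kappa=\kappa\nu_a+(1-\kappa)\nu_f.$$
For instance, $\kappa$ tends to $\frac12(1-r_g^{-2p})$ as the reluctivity of the stator tends to $0$.

Outside the rotor, the difference between $u$ and the potential of the empty machine solves the homogeneous equation. In the synchronous regime, \eqref{eq.mqs} is therefore equivalent to
\begin{equation}\label{eq.var}
\forall v\in H^1(\Drot),\qquad\av{h\cdot\nabla v}+\Lambda(u,v)=(1+\lambda)\av{Gk\cdot\nabla v}.
\end{equation}
In other regimes, the term $\nu_a^{-1}\av{\sigma\frac{\partial u}{\partial t}v}$ is added to the left-hand side.

\begin{lemma}\label{lem.mom}
In every regime, $J(\Omega)=\frac{1+\lambda}T\int_0^TB\times G\dd t$. In the synchronous regime,
\begin{equation}\label{eq.mom}
H=G-\kappa M,\qquad B=G+(1-\kappa)M,\qquad J(\Omega)=M\times G=M\times H.
\end{equation}
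Moreover, for any $P,V\in\CC$, the function
\begin{equation}\label{eq.F}
F(h,m):=|h-P|^2+(h-V)\cdot m
\end{equation}
then satisfies
\begin{equation}\label{eq.bal}
\av{|k|^2F\Big(\frac hk,\frac mk\Big)}+\Lambda[u-\psi_B]=F(H,M).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=\sum_nu_n(r)e^{in\phi}$ outside the rotor. The contribution of the mode $n$ to \eqref{eq.tor} is proportional to the Wronskian $r\Im(\overline{u_n}u_n')$, which is constant in the gap. For $|n|\neq p$, the function $u_n$ solves a real homogeneous second-order equation with $u_n(R)=0$. It is thus a multiple of a real function, and its Wronskian vanishes.

On the unit circle, the modes $\pm p$ of $u$ add up to $\psi_B$, by Green's formula. By \eqref{eq.lambda}, their radial derivative from outside is that of $\psi_G-\lambda\psi_{B-G}$. The first claim follows from the identity $-\int_{|x|=1}\partial_r\psi_c\,\partial_\phi\psi_B\dd s=\pi B\times c$.

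Taking $v=\psi_c$ in \eqref{eq.var} gives $H+\lambda B=(1+\lambda)G$, whence \eqref{eq.mom}. By \eqref{eq.lambda}, $u-\psi_B$ is $\Lambda$-orthogonal to every $\psi_c$, so that
\begin{equation}\label{eq.pyth}
\Lambda[u-\psi_c]=\Lambda[u-\psi_B]+\lambda|B-c|^2.
\end{equation}
Taking $v=u$ in \eqref{eq.var} and $c=0$ in \eqref{eq.pyth}, we obtain $\av{h\cdot b}+\Lambda[u-\psi_B]=H\cdot B$. This is \eqref{eq.bal}, since the first term there equals $\av{h\cdot b}-2P\cdot H+|P|^2-V\cdot M$.
\end{proof}

\begin{lemma}\label{lem.stab}
If a pair $(\tilde u,\tilde h)\in H^1(\Drot)\times L^2(\Drot;\CC)$ satisfies \eqref{eq.var}, then
$$\|\nabla(u-\tilde u)\|^2+\Lambda[u-\tilde u]\lesssim\|\tilde h-\calA(x,\nabla\tilde u)\|^2.$$
This applies in particular to the pairs
\begin{equation}\label{eq.trial}
\tilde u=\psi_{G+(1-\kappa)\tilde M}+w,\qquad\tilde h=(G-\kappa\tilde M)k+\frac1{i\beta}\nabla w,
\end{equation}
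where $\tilde M\in\CC$, $\beta>0$ and $w\in H^1_0(\Drot)$ are arbitrary.
\end{lemma}

\begin{proof}
Subtract the two versions of \eqref{eq.var}, test with $u-\tilde u$ and use the strong monotonicity of $\calA$. The pairs \eqref{eq.trial} satisfy \eqref{eq.var} because of \eqref{eq.lambda}, of the relation $\lambda(1-\kappa)=\kappa$, and of the orthogonality of $i\nabla w$ to all gradients.
\end{proof}

\begin{remark}
By Lemma \ref{lem.stab} and dominated convergence, $J$ is continuous for the $L^1$ convergence of $\chi$. Its supremum is thus the same over measurable, Lipschitz or smooth shapes.
\end{remark}

\section{Study of a purely geometric functional}\label{sec.geo}

\noindent Let $\theta\in(0,1)$ and $c\in\CC\setminus\{0\}$ be fixed; the constants in this section depend on them. We consider
\begin{equation}\label{eq.E}
E(\Omega)=\min_{w\in H^1_0(\Drot)}\big\|\nabla w-(\chi-\theta)\nabla\psi_c\big\|^2.
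\end{equation}
This quantity is small when $\Omega$ consists of thin layers, in proportion $\theta$, along the level lines of $\psi_c$. For $p=1$, it is a version of the elastic energy of \cite{KM}. We estimate its infimum over four classes of rotors:
\begin{itemize}
\item $\calU_{\rm per}(\Pi)$ contains the shapes whose perimeter in $\R^2$ is at most $\Pi$.
\item $\calU_{\rm lay}(\Pi)$ contains the shapes in $\calU_{\rm per}(\Pi)$ of the form $\{x\in\Drot,\ \Re(e^{i\alpha}x^p)\in A\}$, where $\alpha\in\R$ and $A$ is a finite union of intervals. Their barriers follow the field lines of a solid rotor, with arbitrary widths and orientation.
\item $\calU_{\rm sleeve}(\delta)$ contains the shapes which include the annulus $\{1-\delta<r<1\}$.
\item $\calU_{\rm shaft}(\delta)$ contains the shapes which do not meet the disk $\{r<\delta\}$.
\end{itemize}

\begin{proposition}\label{prop.E}
It holds $E(\Omega)>0$ for every $\Omega$, and $\inf E=0$. If $E(\Omega_n)\to0$, the characteristic functions of $\Omega_n$ converge weakly-$*$ to the constant $\theta$. As $\Pi\to\infty$ and $\delta\to0$,
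$$\inf_{\calU_{\rm per}(\Pi)}E\asymp\Pi^{-2},\qquad\inf_{\calU_{\rm lay}(\Pi)}E\asymp\Pi^{-1},\qquad\inf_{\calU_{\rm sleeve}(\delta)}E\asymp\delta,\qquad\inf_{\calU_{\rm shaft}(\delta)}E\asymp\delta^{3p}.$$
\end{proposition}

\begin{proof}
After rotating the coordinates and multiplying $E$ by a constant, we may replace $\psi_c$ with $\psi=\Re x^p$. In the lower bounds, $w$ is the minimizer in \eqref{eq.E} and $Z=\nabla w-(\chi-\theta)\nabla\psi$, so that $E(\Omega)=\|Z\|^2$.

Two of the upper bounds use the variable $y=x^p$. Let $\widehat\Omega$ be a polygonal subset of the unit disk, with characteristic function $\hat\chi$, and let $\hat w$ be a Lipschitz function vanishing on the circle. The mapping $x\mapsto x^p$ is conformal and $p$-to-one away from $0$. Hence $\Omega=\{x,\ x^p\in\widehat\Omega\}$ satisfies
\begin{equation}\label{eq.pull}
E(\Omega)\leq p\,\|\nabla\hat w-(\hat\chi-\theta,0)\|^2,\qquad\Per(\Omega)\leq\int_{\partial\widehat\Omega}|y|^{\frac1p-1}\dd s.
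\end{equation}
\medskip

\noindent\textit{Step 1: We show that $E$ controls a negative norm of $\chi-\theta$.}\medskip

\noindent The gradient of $\psi^*=\Im x^p$ is orthogonal to $\nabla\psi$ and has the same length. Since $|\nabla\psi^*|^2=\dv(\psi^*\nabla\psi^*)$,
$$\|w\nabla\psi\|^2=-2\int_{\Drot}w\psi^*\,\nabla w\cdot\nabla\psi^*\dd x=-2\int_{\Drot}w\psi^*\,Z\cdot\nabla\psi^*\dd x,$$
and so $\|w\nabla\psi\|\leq2\|Z\|$. For a Lipschitz function $\eta$, another integration by parts gives
\begin{equation}\label{eq.neg}
\Big|\int_{\Drot}(\chi-\theta)|\nabla\psi|^2\eta\dd x\Big|=\Big|\int_{\Drot}\nabla\psi\cdot(w\nabla\eta+\eta Z)\dd x\Big|\lesssim\|\eta\|_{H^1(\Drot)}E(\Omega)^{1/2}.
\end{equation}
As $\nabla\psi\neq0$ a.e. and $\chi$ never equals $\theta$, this proves the positivity of $E$ and the claim about weak convergence.\medskip

\noindent\textit{Step 2: We treat the perimeter constraint.}\medskip

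\noindent The lower bound is an interpolation argument in the spirit of \cite{KM,CKO}. Let $\chi_\ell$ be a mollification of $\chi$ at scale $\ell\leq1$, and let $\eta=\chi_\ell-\theta$. Then $\|\chi_\ell-\chi\|_{L^1}\leq\ell\Pi$ and $\|\eta\|_{H^1(\Drot)}\lesssim1/\ell$. The left-hand side of \eqref{eq.neg} is at least $\min(\theta,1-\theta)^2\|\nabla\psi\|^2-p^2\ell\Pi$. Choosing for $\ell$ a small multiple of $1/\Pi$ yields $E(\Omega)\gtrsim\Pi^{-2}$.

For the upper bound, consider the open squares of the grids $(\frac12,\frac12)+2^{-j}\mathbb{Z}^2$, $j\geq0$, which are contained in the unit disk and maximal for this property. One of them is $(-\frac12,\frac12)^2$. Those with side $2^{-j}$ lie within distance $2^{2-j}$ of the circle, so there are $O(2^j)$ of them. Given an integer $N\geq1$, we keep the squares such that $2^j\leq N^2$. They cover the disk up to an area $O(N^{-2})$, which we fill with air and where we set $\hat w=0$.

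In each of these squares, we apply Lemma \ref{lem.KM} with proportion $\theta$ and with $n=\lceil N2^{-j/4}\rceil\leq2N2^{-j/4}$. This gives
$$\|\nabla\hat w-(\hat\chi-\theta,0)\|^2\lesssim N^{-2}+\sum_j2^j\,4^{-j}\,2^{j/2}N^{-2}\lesssim N^{-2},$$
and the length of $\partial\widehat\Omega$ is at most a constant times $\sum_j2^j\,2^{-j}\,2^{-j/4}N\lesssim N$. In $\{|y|<\frac14\}$, the boundary $\partial\widehat\Omega$ consists of at most $2N$ vertical segments. Each contributes at most $\int_{-1}^1|y_2|^{1/p-1}\dd y_2=2p$ to the integral in \eqref{eq.pull}. Elsewhere, the weight in this integral is at most $4$. We have thus built shapes $\Omega_N$ such that
\begin{equation}\label{eq.ON}
E(\Omega_N)\lesssim N^{-2},\qquad\Per(\Omega_N)\lesssim N.
\end{equation}
In particular, $\inf E=0$. For later use, note that $|\Omega_N|\leq\theta|\Drot|$ when $p=1$.\medskip

\noindent\textit{Step 3: We treat the barriers that follow field lines.}\medskip

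\noindent Let $\Omega\in\calU_{\rm lay}(\Pi)$, let $\tilde\psi=\Re(e^{i\alpha}x^p)$, and let $S$ be a primitive of $\mathbf{1}_A-\theta$. Then $(\chi-\theta)\nabla\psi=e^{i\alpha}\nabla(S\circ\tilde\psi)$. Let $U$ be the harmonic function with the same trace as $S\circ\tilde\psi$. The field $e^{i\alpha}\nabla U$ is divergence-free, so its scalar product with $Z$ equals $-\|\nabla U\|^2$. Together with Douglas' formula for the Dirichlet integral, this gives
$$E(\Omega)\geq\|\nabla U\|^2=\frac1{2\pi}\int_{\partial\Drot}\int_{\partial\Drot}\frac{|U(x)-U(x')|^2}{|x-x'|^2}\dd s\dd s'.$$
Let $\Gamma$ be an arc of the circle, of length $\pi/(3p)$, on which $\tilde\psi$ increases from $-\frac12$ to $\frac12$. Each jump of $\mathbf{1}_A$ in $(-\frac12,\frac12)$ adds to the perimeter a level set of length at least $1$. The jumps therefore cut $\Gamma$ into at most $\Pi+1$ arcs $\Gamma_j$. On $\Gamma_j\times\Gamma_j$, the above integrand is bounded below by a positive constant. Hence $E(\Omega)\gtrsim\sum_j|\Gamma_j|^2\geq|\Gamma|^2/(\Pi+1)$.

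Conversely, take $\alpha=0$ and $A=(-1,1)\cap\bigcup_{j\in\mathbb{Z}}(\frac jN,\frac{j+\theta}N)$. Then $\Per(\Omega)\lesssim N$, and we may assume $|S|\leq1/N$ on $[-1,1]$. With the test function $\min(1,N(1-r))\,S\circ\psi$, the integrand in \eqref{eq.E} is bounded and vanishes for $r<1-1/N$. Thus $E(\Omega)\lesssim1/N$.\medskip

\noindent\textit{Step 4: We treat the sleeve.}\medskip

\noindent In $\Sigma=\{1-\delta<r<1\}$, it holds $\nabla w=(1-\theta)\nabla\psi+Z$. Poincar\'e's inequality in the radial direction gives $\|w\|_{L^2(\Sigma)}\lesssim\delta(\sqrt\delta+\|Z\|)$. Integrating by parts in $\phi$, we obtain
$$\delta\lesssim(1-\theta)\int_\Sigma(\partial_\phi\psi)^2\dd x\lesssim\Big|\int_\Sigma w\,\partial^2_\phi\psi\dd x\Big|+\sqrt\delta\,\|Z\|\lesssim\delta^2+\sqrt\delta\,\|Z\|.$$
Hence $E(\Omega)\gtrsim\delta$ for small $\delta$. Conversely, $E^{1/2}$ is a Lipschitz function of $\chi\in L^2(\Drot)$, so $E(\Omega_N\cup\Sigma)\lesssim\delta$ for large $N$.\medskip

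\noindent\textit{Step 5: We treat the shaft.}\medskip

\noindent Let $\rho=\delta^p$. On the half-disk $\{|y|<1,\ y_1>0\}$, set $\hat w(y)=w(y^{1/p})$, $\hat\chi(y)=\chi(y^{1/p})$ and $\hat Z=\nabla\hat w-(\hat\chi-\theta,0)$. By conformal invariance, the $L^2$ norm of $\hat Z$ is at most $\|Z\|$. Since $\partial_2\hat w=\hat Z_2$ and $\hat w$ vanishes on the half-circle, integration along vertical lines gives $\|\hat w\|^2_{L^2(K)}\leq\rho\|Z\|^2$ for $K=(0,\rho/2)^2$. In $K$, it holds $\theta=\hat Z_1-\partial_1\hat w$. Testing this relation against a fixed non negative bump function rescaled to $K$, we obtain
$$\rho^2\lesssim\rho\|Z\|+\|\hat w\|_{L^2(K)}\lesssim\sqrt\rho\,\|Z\|,$$
that is, $E(\Omega)\gtrsim\rho^3$.

For the upper bound, let $W$ be the odd Lipschitz function with slope $-\theta$ on $(0,\rho)$ and slope $1-\theta$ on $(\rho,\frac\rho{1-\theta})$, which vanishes beyond. Let $\eta:\R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$ and equal to $1$ on $(-\frac14,\frac14)$. For small $\rho$, the function $\hat w_0=W(y_1)\eta(y_2)$ vanishes on the circle and satisfies $\|\partial_2\hat w_0\|^2\lesssim\rho^3$. The density $\vartheta=\theta+\partial_1\hat w_0$ takes values in $[0,1]$ and vanishes for $|y|<\rho$.

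We approximate $\vartheta$ in $L^2$ by a function with values in $[0,1]$ which is constant on each of finitely many disjoint squares in $\{\rho<|y|<1\}$, and zero elsewhere. Applying Lemma \ref{lem.KM} in these squares with $n$ large, we find a set $\widehat\Omega\subset\{|y|>\rho\}$ and a function $\hat w_1$ such that $\|\nabla\hat w_1-(\hat\chi-\vartheta,0)\|^2\leq\rho^3$. We conclude by using \eqref{eq.pull} with $\hat w=\hat w_0+\hat w_1$.
\end{proof}

\section{Calculation of the largest torque}\label{sec.max}

\noindent We now return to the physical problem, with $G\neq0$. The results are stated in Section \ref{sec.stat}. They rely on a pointwise inequality, given in Section \ref{sec.point}, and are proved in Section \ref{sec.proof}.

\subsection{Statement of the results in the linear and non linear settings}\label{sec.stat}

\begin{theorem}\label{th.lin}
Let $p\geq1$ and $\hat\nu\equiv\nu_f$. The supremum of $J$ is
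\begin{equation}\label{eq.Jlin}
J^*=\frac{(\sqrt{\nu_a}-\sqrt{\nu_f})^2}{2\nu_\kappa}\,|G|^2.
\end{equation}
Moreover, for all measurable sets $\Omega\subset\Drot$,
\begin{equation}\label{eq.equiv}
J^*-J(\Omega)\asymp E(\Omega),
\end{equation}
where $E$ is defined by \eqref{eq.E} with
$$\theta=\frac{\sqrt{\nu_a\nu_f}}{\sqrt{\nu_a\nu_f}+\nu_\kappa},\qquad c=e^{-i\pi/4}G.$$
\end{theorem}

For saturating iron, we assume that the magnetization curve is concave up to its maximum:
\begin{equation}\label{eq.conc}
\begin{minipage}{0.85\textwidth}
$g\in C^2(0,\infty)$, and there is $s_c\in(0,\infty]$ such that $g$ is concave and non decreasing on $(0,s_c)$. If $s_c<\infty$, then $g\leq g(s_c)$ everywhere.
\end{minipage}
\end{equation}
The answer is parametrized by the value $s$ of $|h|$ in the iron. For finite $s\in(0,s_c]$, let
\begin{equation}\label{eq.par}
\mu=g(s),\qquad\beta=\sqrt{1+g'(s)},\qquad d=1+\kappa(\beta^2-1),\qquad\omega=\frac1{1-i\beta}.
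\end{equation}
Let $\xi$ be the positive root of
\begin{equation}\label{eq.xi}
d\,\xi\big((1+\beta^2)z+\mu\big)-\beta^2(2z+\mu)=0,\quad\text{where }z=s+(s+\kappa\mu)\xi.
\end{equation}
There is exactly one such root, since the left-hand side is a quadratic polynomial in $\xi$ with positive leading coefficient and negative value at $0$. Finally, set
\begin{equation}\label{eq.Gs}
\theta=\frac\xi{1+\xi},\qquad G_s=(1-\theta)(z+\mu\omega)=s+\kappa\theta\mu+(1-\theta)\mu\omega.
\end{equation}
The function $s\mapsto|G_s|$ is continuous and $s\leq|G_s|\leq s+2g(s)$. It therefore takes all positive values if $s_c=\infty$, and all values in $(0,|G_{s_c}|]$ otherwise.

\begin{theorem}\label{th.nl}
Let $p=1$, assume \eqref{eq.conc}, and let $s$ be such that $|G_s|=|G|$. The supremum of $J$ is
\begin{equation}\label{eq.Jnl}
J^*=\theta(1-\theta)\frac\beta{1+\beta^2}\,\mu^2.
\end{equation}
Moreover, \eqref{eq.equiv} holds with $\theta$ as in \eqref{eq.Gs} and $c=-i\beta\mu\omega\,G/G_s$.
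\end{theorem}

Combining these theorems with Proposition \ref{prop.E} settles the question of existence and gives the price of each geometric constraint.

\begin{corollary}\label{cor.cost}
In the setting of either theorem, no shape maximizes the torque. A sequence $\Omega_n$ is maximizing if and only if $E(\Omega_n)\to0$, and its characteristic functions then converge weakly-$*$ to $\theta$. As $\Pi\to\infty$ and $\delta\to0$,
$$J^*-\sup_{\calU_{\rm per}(\Pi)}J\asymp\Pi^{-2},\qquad J^*-\sup_{\calU_{\rm lay}(\Pi)}J\asymp\Pi^{-1},$$
$$J^*-\sup_{\calU_{\rm sleeve}(\delta)}J\asymp\delta,\qquad J^*-\sup_{\calU_{\rm shaft}(\delta)}J\asymp\delta^{3p}.$$
\end{corollary}

\begin{remark}
Kostko's barriers are thus optimal among all shapes in the limit of infinitely many layers. For any large enough finite perimeter, they are outperformed by the branched shapes \eqref{eq.ON}. The third estimate shows that keeping the air away from the gap costs torque at first order. This agrees with the motion of the air pockets reported in \cite[\S6.2.3]{CDG}, although the machine considered there has slots and magnets and is not covered by the corollary.
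\end{remark}

\subsection{A pointwise inequality}\label{sec.point}

We assume \eqref{eq.conc}, which includes the linear law, and use the notations \eqref{eq.par}. Note that
\begin{equation}\label{eq.om}
\omega=\frac{1+i\beta}{1+\beta^2},\qquad|\omega|^2=\Re\omega,\qquad1-\omega=-i\beta\omega.
\end{equation}
In the definition \eqref{eq.F} of $F$, we choose
\begin{equation}\label{eq.PV}
P=s+\mu\omega,\qquad V=s+\frac{\mu-2i\beta s}{1+\beta^2}.
\end{equation}
These two numbers have the same real part, denoted by $P_1$. In air, $F(h,0)=|h-P|^2$. The next lemma shows that $F$ has a single, non degenerate zero in the iron too.

\begin{lemma}\label{lem.point}
For all $h\in\CC$, it holds $F\big(h,g(|h|)\frac h{|h|}\big)\asymp|h-s|^2$.
\end{lemma}

\begin{proof}
Let $\bar g(\rho)=\mu_0+(\beta^2-1)\rho$ be the tangent line to $g$ at $s$. By \eqref{eq.conc}, we have $\beta\geq1$ and $g\leq\bar g$ on $\R_+$, and so $0\leq\mu_0\leq\mu$. Set $a=\mu_0/(1+\beta^2)$. By continuity, it suffices to consider $h=\rho e^{i\alpha}$ with $\rho>0$.

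We first replace $g$ with $\bar g$. The quantity $\bar F=F(h,\bar g(\rho)e^{i\alpha})$ equals
$$\rho^2+|P|^2+\rho\bar g(\rho)-P_1\big(2\rho+\bar g(\rho)\big)\cos\alpha-\frac{2\beta}{1+\beta^2}\big(\rho\mu-s\bar g(\rho)\big)\sin\alpha.$$
Here $2\rho+\bar g(\rho)=(1+\beta^2)(\rho+a)$, $\rho\mu-s\bar g(\rho)=\mu_0(\rho-s)$ and $(1+\beta^2)P_1=2\beta^2s+\mu_0$. For $\alpha=0$, it follows that $\bar F$ equals $\beta^2\rho^2-2\beta^2s\rho$ up to a constant, and it vanishes at $\rho=s$ by \eqref{eq.om}. Hence
$$\bar F=\beta^2(\rho-s)^2-2\beta a(\rho-s)\sin\alpha+(1+\beta^2)P_1(\rho+a)(1-\cos\alpha).$$
Using $(1+\beta^2)P_1\geq2(s+a)$ and $\sin^2\alpha\leq2(1-\cos\alpha)$, we infer that
$$\bar F\geq\big(\beta(\rho-s)-a\sin\alpha\big)^2+2s(\rho+a)(1-\cos\alpha).$$
On the other hand,
$$|h-s|^2=(\rho-s)^2+2s\rho(1-\cos\alpha)\leq2\big(\beta(\rho-s)-a\sin\alpha\big)^2+(4a^2+2s\rho)(1-\cos\alpha).$$
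Therefore $\bar F\gtrsim|h-s|^2$.

Since $F$ is affine in $m$, the quantity in the statement equals $(1-q)|h-P|^2+q\bar F$, where $q=g(\rho)/\bar g(\rho)\in(0,1]$. If $|h-P|\leq|P|/2$, then $q$ is bounded below by a positive constant. Otherwise, $|h-P|\gtrsim|h-s|$. This proves the lower bound. The upper bound holds because the function under study is of class $C^2$ near $s$, where it attains its minimum $0$, and is bounded by a multiple of $1+|h|^2$.
\end{proof}

\subsection{Proof of Theorems \ref{th.lin} and \ref{th.nl}}\label{sec.proof}

We treat both theorems at once, with $J^*$, $\theta$ and $c$ as in Theorem \ref{th.nl}, and we simplify these expressions for the linear law at the end. Rotating the coordinates, we may assume that $G=G_s$, so that $c=-i\beta\mu\omega=\mu(1-\omega)$. Let
$$M_*=\theta\mu,\qquad H_*=G-\kappa M_*=P-\theta\mu\omega,\qquad B_*=H_*+M_*=P+\theta c.$$
By \eqref{eq.Gs} and \eqref{eq.om}, the number $J^*$ in \eqref{eq.Jnl} equals $M_*\times G$.\medskip

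\noindent\textit{Step 1: We derive an exact formula for the loss of torque.}\medskip

\noindent By \eqref{eq.mom}, the right-hand side of \eqref{eq.bal} is $\Phi(M):=F(G-\kappa M,M)$. This is a polynomial in $M$ with quadratic part $-\kappa(1-\kappa)|M|^2$. As $P-V$ is purely imaginary,
$$\Phi(M_*)=\theta^2\mu^2(|\omega|^2-\Re\omega)=0.$$
Its gradient at $M_*$ is
$$\nabla\Phi(M_*)=(2\kappa-1)\theta\mu\omega+P-V-\kappa\theta\mu=\frac{1-\theta}{1+\beta^2}\Big(-d\xi\mu+i\beta(2z+\mu)\Big),$$
whereas
$$iG=\frac{1-\theta}{1+\beta^2}\Big(-\beta\mu+i\big((1+\beta^2)z+\mu\big)\Big).$$
Equation \eqref{eq.xi} says precisely that $\nabla\Phi(M_*)=\gamma\,iG$, with $\gamma=d\xi/\beta>0$. Moreover, $iG\cdot(M-M_*)=J^*-J(\Omega)$. Expanding $\Phi$ around $M_*$ in \eqref{eq.bal}, we arrive at
\begin{equation}\label{eq.loss}
\gamma\big(J^*-J(\Omega)\big)=\av{|k|^2F\Big(\frac hk,\frac mk\Big)}+\Lambda[u-\psi_B]+\kappa(1-\kappa)|M-M_*|^2.
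\end{equation}
\medskip

\noindent\textit{Step 2: We compare the fields with those of a laminate.}\medskip

\noindent Under the assumptions of either theorem, the law \eqref{eq.law} is invariant under multiplication of $(h,m)$ by $k(x)$, $x\neq0$: either the law is linear, or $k=1$. In particular, the fields
\begin{align*}
b_\Omega&:=\big(\chi(s+\mu)+(1-\chi)P\big)k=B_*k+(\chi-\theta)\nabla\psi_c,\\
h_\Omega&:=\big(\chi s+(1-\chi)P\big)k=H_*k+\frac1{i\beta}(\chi-\theta)\nabla\psi_c
\end{align*}
satisfy $h_\Omega=\calA(x,b_\Omega)$. By the same invariance and Lemma \ref{lem.point}, the first term on the right-hand side of \eqref{eq.loss} is comparable to $\|h-h_\Omega\|^2$, hence to $\|b-b_\Omega\|^2$. By \eqref{eq.pyth} and the relation $B-B_*=(1-\kappa)(M-M_*)$, the sum of the other two terms is comparable to $\Lambda[u-\psi_{B_*}]$. With $v=u-\psi_{B_*}$, we obtain
\begin{equation}\label{eq.lossv}
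J^*-J(\Omega)\asymp\|\nabla v-(\chi-\theta)\nabla\psi_c\|^2+\Lambda[v].
\end{equation}
\medskip

\noindent\textit{Step 3: We prove \eqref{eq.equiv}.}\medskip

\noindent The harmonic function $U$ with the same trace as $v$ satisfies $\|\nabla U\|^2\lesssim\Lambda[v]$. Using $v-U$ as a test function in \eqref{eq.E} shows that $E(\Omega)\lesssim J^*-J(\Omega)$.

Conversely, let $w$ be the minimizer in \eqref{eq.E} and $Z=\nabla w-(\chi-\theta)\nabla\psi_c$. The pair \eqref{eq.trial} with $\tilde M=M_*$ satisfies $\nabla\tilde u=b_\Omega+Z$ and $\tilde h=h_\Omega+Z/(i\beta)$. Hence $\|\tilde h-\calA(x,\nabla\tilde u)\|\lesssim\|Z\|$. As $u-\tilde u=v-w$, Lemma \ref{lem.stab} gives
$$\|\nabla v-\nabla w\|^2+\Lambda[v]\lesssim E(\Omega).$$
By \eqref{eq.lossv}, $J^*-J(\Omega)\lesssim E(\Omega)$. This proves \eqref{eq.equiv}, and $\sup J=J^*$ because $\inf E=0$.\medskip

\noindent\textit{Step 4: We evaluate the parameters for the linear law.}\medskip

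\noindent Here $\beta^2=\nu_a/\nu_f$, $\mu=(\beta^2-1)s$, $d=\nu_\kappa/\nu_f$ and $s+\kappa\mu=ds$. For $\xi=\beta/d$, we have $z=(1+\beta)s$, and both terms in \eqref{eq.xi} equal $\beta^2(1+\beta)^2s$. Thus $\theta=\beta/(\beta+d)$, as announced. Furthermore,
$$G_s=(1-\theta)s\beta(1+\beta)(1-i)\omega,\qquad\frac{J^*}{|G_s|^2}=\frac{\xi(\beta-1)^2}{2\beta}=\frac{(\beta-1)^2}{2d},$$
which is \eqref{eq.Jlin}. Finally, $c$ is a positive multiple of $e^{-i\pi/4}G$, and such a factor only multiplies $E$ by a constant.\qed

\begin{remark}\label{rem.upper}
The value \eqref{eq.Jlin}, with $\nu_f=\inf\hat\nu$, is an upper bound for every $p$ and every non linear law. It also bounds the torque of rotors with any isotropic reluctivity between $\nu_f$ and $\nu_a$, such as those of density-based methods. Indeed, \eqref{eq.loss} does not use the constitutive law. With the parameters of the linear law, $F(h,m)$ is non negative for $m=0$ and for $m=(\beta^2-1)h$, hence on the segment between them.
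\end{remark}

\section{Extensions to large currents and to eddy currents}\label{sec.bounds}

\noindent We now let the current vary. Section \ref{sec.ceil} shows that saturation limits the synchronous torque, however large the current. Section \ref{sec.eddy} leaves the synchronous regime.

\subsection{Bounds that do not depend on the current}\label{sec.ceil}

In this section, \eqref{eq.conc} is not needed. We only assume that $B_s:=\sup g$ is finite, and we set $\theta_\Omega=|\Omega|/|\Drot|$.

\begin{theorem}\label{th.ceil}
The following bounds hold for every $G\in\CC$.
\begin{enumerate}[(i)]
\item For every $p\geq1$ and every $\Omega$, $\ |J(\Omega)|\leq\frac p2\theta_\Omega B_s^2$.
\item For $p=1$ and every $\Omega$, $\ |J(\Omega)|\leq\frac18B_s^2$. If $\theta_\Omega\leq\theta\leq\frac12$, then $|J(\Omega)|\leq\frac12\theta(1-\theta)B_s^2$.
\end{enumerate}
For any given stator and material, none of these constants can be lowered.
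\end{theorem}

\begin{proof}
\textit{Step 1: We prove (i).}\medskip

\noindent Let $v=u-\psi_G$. Since $m\times b=0$ at every point, \eqref{eq.mom} gives
$$J(\Omega)=\av{m\times Gk}=-\av{m\times\nabla v}=-\av{m\times\big(\nabla v-\tfrac12m\big)}.$$
Testing \eqref{eq.var} with $v$ yields $\av{(\nabla v-m)\cdot\nabla v}=-\Lambda[v]\leq0$, that is, $\av{|\nabla v-\frac12m|^2}\leq\frac14\av{|m|^2}$. By the Cauchy--Schwarz inequality, $|J(\Omega)|\leq\frac12\av{|m|^2}\leq\frac p2\theta_\Omega B_s^2$.\medskip

\noindent\textit{Step 2: We prove (ii).}\medskip

\noindent We scale the fields so that $B_s=1$. A reflection changes the sign of the torque, so it suffices to bound $J$ from above. Fix $\theta\in[0,\frac12]$ and let $\omega=\frac{1+i}2$. After a rotation, we may write $H=s+a\omega$, where either $s\geq0$ and $a=1-\theta$, or $s=0$ and $0\leq a\leq1-\theta$. Indeed, these numbers take all possible moduli. Then $\tau:=a+\theta$ lies in $[0,1]$, and $s\tau=s$.

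We use \eqref{eq.F} with $P=s+\tau\omega$ and $V=(1-i)H=(1-i)s+a$. By \eqref{eq.mom},
$$F(H,M)=\tfrac12\theta^2+iH\cdot M=\tfrac12\theta^2-J(\Omega).$$
For $\rho\geq0$, a direct expansion gives
\begin{multline*}
F(\rho e^{i\alpha},e^{i\alpha})+\tfrac12-\theta=(\rho-s)^2-\tau(\rho-s)\sin\alpha+(2s\rho+s+a)(1-\cos\alpha)\\
+\rho(1-\tau\cos\alpha)+\tfrac12(1-\tau)^2.
\end{multline*}
The right-hand side is at least
$$\Big(-\frac{\tau^2}4+\frac a2+\frac{(1-\tau)^2}4\Big)\sin^2\alpha=\frac{1-2\theta}4\sin^2\alpha\geq0.$$
Since $F$ is affine in $m$ and $F(h,0)\geq0$, the actual fields satisfy $F(h,m)\geq-(\frac12-\theta)\chi$. By \eqref{eq.bal},
$$J(\Omega)\leq\tfrac12\theta^2+(\tfrac12-\theta)\theta_\Omega.$$
The first claim is the case $\theta=\frac12$, and the second one follows from $\theta_\Omega\leq\theta$.\medskip

\noindent\textit{Step 3: We show that the constants are sharp.}\medskip

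\noindent Choose $s>0$ such that $\mu=g(s)$ is as close to $B_s$ as desired. Let $\omega=\frac{1+i}2$, $P=s+\mu\omega$ and $c=\mu(1-\omega)$. The pair $(b,h)=(P+c,P-ic)=(s+\mu,s)$ obeys the law of the iron.

For (ii), let $\theta\in(0,\frac12]$ and $G=P-\theta\mu\omega+\kappa\theta\mu$. Take the shapes $\Omega_N$ of \eqref{eq.ON} attached to $\theta$ and $c$, and the corresponding minimizers $w$ in \eqref{eq.E}. With $\beta=1$ and $\tilde M=\theta\mu$, the fields $(\nabla\tilde u,\tilde h)$ in \eqref{eq.trial} differ from $(P+\chi c,P-i\chi c)$ by $O(1/N)$ in $L^2$. Lemma \ref{lem.stab} gives $M\to\theta\mu$, and so $J(\Omega_N)\to\theta\mu\Im G=\frac12\theta(1-\theta)\mu^2$.

For (i), we use a small needle. Fix $x_0\in\Drot\setminus\{0\}$ and choose $G$ so that $Gk(x_0)=P$. In orthonormal coordinates $(y_1,y_2)$ centered at $x_0$, with first axis along $c$, let $\Omega=\{|y_1|<\varepsilon^3,\ |y_2|<\varepsilon\}$. Set $w=|c|W(y_1)\eta(y_2)$. Here $W$ is odd, equals $y_1$ on $[0,\varepsilon^3]$, is affine on $[\varepsilon^3,\varepsilon^2]$ and vanishes beyond. The function $\eta$ is even, equals $1$ on $[0,\varepsilon]$, is affine on $[\varepsilon,\varepsilon+\varepsilon^2]$ and vanishes beyond. Then $|\Omega|=4\varepsilon^4$, $\|\nabla w-\chi c\|^2\lesssim\varepsilon^5$, and $|Gk-P|\lesssim\varepsilon$ in $\Omega$. Lemma \ref{lem.stab}, with $\beta=1$ and $\tilde M=0$, gives $\|m-\mu\chi\|^2\lesssim\varepsilon^5$. As $m$ vanishes outside $\Omega$,
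$$J(\Omega)=\av{m\times Gk}=p\,\theta_\Omega\big(\mu\times P+o(1)\big)=p\,\theta_\Omega\big(\tfrac12\mu^2+o(1)\big)$$
when $\varepsilon\to0$.
\end{proof}

\begin{remark}
Step 1 also applies when the rotor contains fixed magnets, disjoint from $\Omega$, with reluctivity $\nu_a$ and a remanence $m_0$ such that $|m_0|\leq B_r$. Then $h=b-m-m_0$, where $m$ is still the polarization of the iron, and
$$|J(\Omega)-J(\emptyset)|=\big|\av{m\times\big(\nabla v-\tfrac12(m+m_0)\big)}\big|\leq\tfrac12\av{|m|^2}^{1/2}\av{|m+m_0|^2}^{1/2}\leq\frac p2B_s\max(B_s,B_r).$$
The torque gained by placing iron around given magnets is therefore bounded independently of the current.
\end{remark}

\subsection{The contribution of eddy currents}\label{sec.eddy}

When $G$ depends on time in the frame of the rotor, eddy currents appear. The next result shows that no shape, conductivity or waveform exceeds the classical pull-out torque of an ideal induction motor, about which we refer to \cite{FKU}.

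\begin{proposition}\label{prop.eddy}
For every $\Omega$, $\sigma$ and $G\in L^2(0,T;\CC)$, a solution to \eqref{eq.mqs} satisfies
\begin{equation}\label{eq.eddy}
|J(\Omega)|\leq\frac{\nu_a}{2(1-\kappa)\nu_\kappa}\,\frac1T\int_0^T|G|^2\dd t.
\end{equation}
The constant is sharp when $\hat\nu\equiv\nu_f$.
\end{proposition}

\begin{proof}
We test the time-dependent version of \eqref{eq.var} with $u$ and integrate in time. The conductive term vanishes by \eqref{eq.cancel}. Since $\av{h\cdot b}\geq\frac{\nu_f}{\nu_a}|B|^2$ and $\Lambda[u]\geq\lambda|B|^2$, we obtain $a\int_0^T|B|^2\dd t\leq\int_0^TG\cdot B\dd t$, where $a=\nu_\kappa/\nu_a$. Equivalently,
$$\int_0^T\Big|B-\frac G{2a}\Big|^2\dd t\leq\frac1{4a^2}\int_0^T|G|^2\dd t.$$
As $B\times G=(B-\frac G{2a})\times G$, Lemma \ref{lem.mom} and the Cauchy--Schwarz inequality give \eqref{eq.eddy}.

For sharpness, take $\Omega=\Drot$, $G=e^{2i\pi t/T}$ and $\sigma=\frac{\sigma_0}\varepsilon\mathbf{1}_{\{1-\varepsilon<r<1\}}$. In the rotor, the solution reads $u=\frac1p(U(r)G)\cdot e^{ip\phi}$, where $U$ solves a one-dimensional variational problem. Its sesquilinear form is the sum of a coercive Hermitian form independent of $\varepsilon$ and of an imaginary multiple of $\frac1\varepsilon\int_{1-\varepsilon}^1U\overline Wr\dd r$. The latter form converges in norm to $U(1)\overline{W(1)}$ as $\varepsilon\to0$. In the limit, $u=\psi_B$ in the rotor, with
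$$\Big(\frac{\nu_f}{\nu_a}+\lambda+\frac{2i\pi\sigma_0}{p\nu_aT}\Big)B=(1+\lambda)G.$$
For a suitable $\sigma_0$, this means $B=G/(a(1+i))$, which gives equality in \eqref{eq.eddy}.
\end{proof}

For linear iron and equal mean square currents, the ratio of \eqref{eq.Jlin} to the bound \eqref{eq.eddy} is
\begin{equation}\label{eq.ratio}
(1-\kappa)\big(1-\sqrt{\nu_f/\nu_a}\big)^2.
\end{equation}

\section{Numerical examples}\label{sec.num}

\noindent We evaluate the formulas for the material of \cite[\S6.2.1]{CDG}. In SI units, it is given by $\nu_a=10^7/(4\pi)$ and
$$\hat\nu(b)=\nu_a-(\nu_a-\nu_f)\exp(-10^{-3}b^6),\qquad\nu_f=200.$$

Consider first linear iron with this value of $\nu_f$, and $\kappa=0.02$. This corresponds to a four-pole machine with a highly permeable stator and a gap of about $1\%$ of the radius. Theorem \ref{th.lin} gives the proportion of iron $\theta\approx0.44$. The ratio \eqref{eq.ratio} is about $0.95$, so conductors in the rotor and arbitrary waveforms would add only about $5\%$ to the best reluctance torque.

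With the full law, the polarization at flux density $b$ is $j(b)=(1-\nu_f/\nu_a)\,b\exp(-10^{-3}b^6)$. It is largest at $b_c=(0.006)^{-1/6}\approx2.346$ T, where it equals $B_s\approx1.985$ T. On $(0,b_c)$, the derivative $j'$ is positive and decreasing. Since $g(b-j(b))=j(b)$, the same is true of $g'=j'/(1-j')$. Hence \eqref{eq.conc} holds, with $s_c=b_c-B_s\approx0.361$ T.

For two poles and $\kappa=0.01$, Theorem \ref{th.nl} thus gives the optimal torque as long as the flux density in the \emph{empty} machine is at most $|G_{s_c}|\approx1.0$ T. At $s=s_c$, we have $\beta=1$ and $\theta=\frac12$, and \eqref{eq.Jnl} equals the bound $B_s^2/8$ of Theorem \ref{th.ceil}. Over all shapes and all synchronous currents, the supremum of the torque per unit volume of a two-pole rotor is therefore
$$\tfrac18\nu_aB_s^2\approx3.92\cdot10^5\ \text{N}\cdot\text{m}\ \text{per m}^3.$$

\section{Conclusion and perspectives}\label{sec.concl}

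\noindent For a smooth stator, we have solved the problem of arranging iron and air in a rotor, with linear iron and any number of poles, and with saturating iron and two poles. The optimal torque is explicit and is not attained, and the loss of any design is measured by a functional of its geometry alone. Since the answer is exact for a non linear material, it offers a benchmark against which the global performance of design algorithms can be measured.

Several questions remain open. For saturating iron and $p\geq2$, the invariance used in Step 2 of Section \ref{sec.proof} fails, and we only have the upper bounds of Remark \ref{rem.upper} and Theorem \ref{th.ceil}. A slotted stator couples the Fourier modes and presents the rotor with a different load at each time, so a single family of layers need no longer be optimal. We do not know the exact optimum in the presence of magnets either. Finally, our designs ignore mechanical integrity. The sleeve in Corollary \ref{cor.cost} is a crude model of this requirement, and it would be interesting to find the price of a true stiffness constraint.

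\appendix
\section{The branching construction in a square}\label{app.KM}

\noindent For completeness, we give the version of the construction of Kohn and M\"uller \cite{KM} used in Section \ref{sec.geo}.

\begin{lemma}\label{lem.KM}
Let $K$ be a square with side $l$ and edges parallel to the axes, let $\vartheta\in[0,1]$, and let $n\geq1$ be an integer. There are a polygonal set $\Omega_K\subset K$, with characteristic function $\chi$, and a Lipschitz function $w\in H^1_0(K)$ such that
$$\int_K|\nabla w-(\chi-\vartheta,0)|^2\dd y\leq C\frac{l^2}{n^2},\qquad\text{\rm length}(\partial\Omega_K)\leq Cnl,\qquad|\Omega_K|\leq\vartheta|K|,$$
where $C$ is an absolute constant. In the central horizontal band of height $l/2$, the set $\Omega_K$ consists of at most $n$ vertical strips.
\end{lemma}

\begin{proof}
By scaling, we may take $K=(0,1)\times(-\frac12,\frac12)$. The construction is even in $y_2$. Let $\ell_j=2^{-j}/n$ and $t_j=\frac12-\frac143^{-j}$.

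For $0\leq y_2\leq t_0$, the horizontal section of $\Omega_K$ is the $\ell_0$-periodic repetition of $(0,\vartheta\ell_0)$. For $t_j\leq y_2\leq t_{j+1}$ and $0\leq j<n$, it is the $\ell_j$-periodic repetition of
$$(0,\vartheta\ell_j/2)\cup\big(a(y_2),a(y_2)+\vartheta\ell_j/2\big),$$
where $a$ is affine with $a(t_j)=\vartheta\ell_j/2$ and $a(t_{j+1})=\ell_j/2$. The sections match at each $t_j$.

For $0\leq y_2\leq t_n$, let $w(y)=\int_0^{y_1}(\chi(y_1',y_2)-\vartheta)\dd y_1'$. This function is Lipschitz continuous and vanishes on the vertical sides of $K$. It satisfies $\partial_1w=\chi-\vartheta$, and $\partial_2w=0$ below $t_0$. In the $j$-th band, whose height is $3^{-j}/6$, we have $|\partial_2w|\leq|a'|\leq3^{j+1}\ell_j$. This band contributes at most $C(3/4)^jn^{-2}$ to the integral and $C(n(2/3)^j+1)$ to the length of the boundary.

For $t_n<y_2<\frac12$, we set $\chi=0$ and let $w$ decay linearly in $y_2$ to $0$. As $|w(\cdot,t_n)|\leq\ell_n$, this band contributes at most $C(3^{-n}+3^n\ell_n^2)\leq Cn^{-2}$ to the integral, and at most $1$ to the length. Summing over all bands ends the proof.
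\end{proof}

\end{document}
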